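\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cX}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\err}{\mathrm{err}}
\newcommand{\VOL}{\mathrm{VOL}}
\newcommand{\Mdet}{\mathcal M_{\mathrm{det}}}
\newcommand{\Mprob}{\mathcal M_{\mathrm{prob}}}
\newcommand{\Nprob}{\mathcal N_{\mathrm{prob}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Half-Spaces from Perturbed Contrastive Examples\\ Without Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ARR26} bounded the number of queries needed to learn a general half-space from perturbed contrastive examples. For random perturbations, their proof relies on a verification procedure that keeps the learner from moving away from the decision boundary. We give a shorter proof that needs no verification. The learner keeps querying the contrastive example it has just received, and one linear recurrence shows that these points approach the boundary. One inner-product identity then bounds the error of the hypothesis.

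The proof gives both of their upper bounds for general half-spaces under random perturbations, with smaller constants. For polynomial noise, the term $\log k$ in the dimension $k$ becomes $\log\log k$. The proof also gives their bound for adversarial perturbations, after a correction to the query count that we show to be necessary.
\end{abstract}

\section{Introduction}

A contrastive example for a point $x$ is a nearby point $x'$ with the other label. For a linear classifier, such a pair carries two kinds of information: $x'$ is close to the decision boundary, and $x'-x$ is close to a normal direction. If $x'$ is the exact projection of $x$ onto the boundary, a single pair determines the classifier.

\citet{MSSCZ25} introduced a formal model of active learning in which the oracle supplies an exact nearest example. Related questions arise in work on model extraction. There, \citet{DD24} obtain tangent hyperplanes from nearest counterfactuals, \citet{OKHB26} recover linear classifiers under general norms, and \citet{WQM22} submit a counterfactual as the next query.

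Closest to this paper is the work of \citet{ARR26}, cited below as AMC+. They allow the contrastive example for a point at distance $r$ from the boundary to be displaced by $f(r)$, either in the worst case or in expectation. Their main result is an upper bound for actively learning general half-spaces, stated once for each oracle (their Theorems~3.4 and~4.9, and Corollary~4.11). We know of no other proof of these bounds.

For the worst-case oracle, AMC+ follow the chain of successive contrastive examples. For the random oracle, a single bad answer can throw this chain far from the boundary, so they replace each step by a verification procedure (their Lemma~4.8). It inverts the map $s\mapsto s+2f(s)$, tests an intermediate point, and starts over if the test fails. The analysis conditions on acceptance and combines three geometric waiting times. The error of the hypothesis is then bounded through angle estimates, an auxiliary half-space, and two volume estimates (their Lemma~3.2).

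We show that the unverified chain already works for the random oracle. The distance to the boundary shrinks in expectation at every step, so later answers repair a bad one. We keep the chain and the hypothesis of AMC+, and replace their two lemmas by a recurrence (Lemma~\ref{lem:chain}) and an identity (Lemma~\ref{lem:err}). Deriving tail bounds from one-step expectations is the standard method of drift analysis and of probabilistic recurrences \citep{Hajek82,Karp94,DG10}, although we use no theorem from that literature.

Table~\ref{tab:bounds} compares the results. Our bounds for the random oracle imply those of AMC+ for all values of the parameters. Their bound for the worst-case oracle is off by one and is false as printed (Proposition~\ref{prop:one}), so we prove a corrected version. We do not revisit their lower bounds or their results on thresholds, homogeneous half-spaces and passive learning.

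\section{Preliminaries}

Let $\cX$ be the closed ball of radius $\frac12$ about the origin in $\mathbb R^k$. The target $\ell$ and all hypotheses $C$ are half-spaces, and $\err(C,\ell)$ is the probability that they disagree on a uniform point of $\cX$. Both labels occur in $\cX$, as otherwise there are no contrastive examples. We write the boundary of $\ell$, and the \emph{cap} that it cuts off, as
\[
H=\{w:\ip uw=b\},\qquad K=\{w\in\cX:\ip uw\ge b\},\qquad \|u\|=1,\quad 0\le b\le\tfrac12 .
\]
For $x\in\cX$, let $p(x)$ be the nearest point of $H\cap\cX$, and let $r(x)=\|x-p(x)\|\le1$. Every segment from $x$ to a point of $\cX$ with the other label meets $H\cap\cX$, so $p(x)$ is the ideal contrastive example for $x$.

\paragraph{Contrastive example collection.}
Fix a non-decreasing $f:\mathbb R^{\ge0}\to\mathbb R^{\ge0}$. A query $x\in\cX$ returns $\ell(x)$ and an \emph{answer} $x'\in\cX$ on the other side of $H$. AMC+ define two approximate minimum distance models (AMDM).
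\begin{enumerate}
\item \textbf{Deterministic AMDM.} An adversary picks $x'$ subject to $\|x'-p(x)\|\le f(r(x))$.
\item \textbf{Probabilistic AMDM.} The answer is an independent draw from a distribution, depending on $x$, with $\E\|x'-p(x)\|\le f(r(x))$.
\end{enumerate}
As in the exact model of \citet{MSSCZ25}, an answer may be a limit of oppositely labeled points. Thus both sides of $H$ are taken to be closed. This only enlarges the oracle's choice, and it ensures that every query has an answer. All our noise functions have $f(0)=0$, so a query $x\in H$ is answered by $x$ itself.

\begin{definition}
Let $\varepsilon,\delta\in(0,1]$. The \emph{active contrastive sample complexity} is the least $m$ for which some learner, on every target and after any number of queries from $m$ on, has error above $\varepsilon$ with probability less than $\delta$. We denote it by $\Mdet(\varepsilon,\delta)$ and $\Mprob(\varepsilon,\delta)$ in the two models.

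The \emph{expected sample requirement} $\Nprob(\varepsilon)$ is the infimum, over learners in the probabilistic model, of the worst-case expected number of queries until the current hypothesis first has error at most $\varepsilon$. Learners may be randomized.
\end{definition}

\paragraph{Further Notation.}
Let $f^{(n)}$ be the $n$-th iterate of $f$, and put
\[
\tau_f(\rho)=\min\{n\ge0: f^{(n)}(\tfrac12)\le\rho\}.
\]
This is finite when $\rho>0$ and $f(s)\le s^{1+c}$ for some $c>0$. It cannot decrease if $\rho$ is lowered or $f$ is replaced by a larger function. Since $2\sqrt k\le2^k$, $k\le2^{k-1}$ and $f(s)\le 3f(2s)$, each $\tau$ in the last column of Table~\ref{tab:bounds} is at most the one to its left.

\begin{table}[ht]
\centering
\caption{Upper bounds for general half-spaces. Here $\tilde f(s)=3f(2s)$.}
\label{tab:bounds}
\smallskip
\footnotesize
\begin{tabular}{llll}
\toprule
 & Noise & AMC+ & This paper\\
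\midrule
$\Mdet$ & $f(s)\le s^{1+c}$ & $\tau_f\big((\varepsilon/2^k)^{1/c}\big)$, as printed & $\max\big\{1,\tau_f\big((\varepsilon/(2\sqrt k))^{1/c}\big)\big\}+1$\\[3pt]
$\Nprob$ & $f(s)\le s^{1+c}/4$ & $8\tau_{\tilde f}\big((\varepsilon/2^{k-1})^{1/c}\big)+8$ & $6\tau_f\big((\varepsilon/k)^{1/c}\big)+8$\\[3pt]
$\Mprob$ & $f(s)\le s^{1+c}/4$ & $32\tau_{\tilde f}\big((\varepsilon/2^{k-1})^{1/c}\big)+136\log_2\frac3\delta$ & $4\tau_f\big((\varepsilon/k)^{1/c}\big)+34\lceil\log_2\frac2\delta\rceil$\\
\bottomrule
\end{tabular}
\end{table}

The \emph{chain} is the sequence $x_0=0$, $x_{t+1}=x_t'$. It alternates sides, so $x_t\in K$ for odd $t$. If $b=0$, it stays at the origin. Because $p(x_t)\in H\cap\cX$, we have
\begin{equation}\label{eq:step}
r(x_0)\le\tfrac12,\qquad r(x_{t+1})\le\|x_{t+1}-p(x_t)\|.
\end{equation}
Proofs that are not given in the main text appear in Appendices~\ref{app:det} and~\ref{app:prob}.

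\section{Deterministic Approximate Minimum Distance Model}\label{sec:det}

We start with the geometry, which serves both models. Call $z\in\cX$ \emph{regular} if $0<r(z)\le\frac12$ and the orthogonal projection of $z$ onto $H$ lies in $\cX$, so that it equals $p(z)$. Let $C_{z,y}$ be the half-space that agrees with $\ell$ at $z$ and whose boundary passes through $y$ perpendicular to $y-z$. (If $y=z$, take any half-space.) When $y$ is close to $p(z)$, the affine functions defining $C_{z,y}$ and $\ell$ are close, so their signs differ only in a thin slab.

\begin{lemma}\label{lem:err}
If $z$ is regular and $y\in\cX$, then
\[
\err(C_{z,y},\ell)\le\frac{3\sqrt k}{2}\cdot\frac{\|y-p(z)\|}{r(z)}.
\]
\end{lemma}

A point of the chain may lie exactly on $H$, or its projection may leave the ball. AMC+ do not treat these cases. We avoid both by taking a point of the cap and moving it slightly. Given $\rho\in(0,1]$, a \emph{probe} of $y\ne0$ is the point $(1-\eta)y$ with $\eta$ uniform in $(0,\rho)$. A probe of $0$ is a uniform point of $\rho\cX$.

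\begin{lemma}\label{lem:probe}
Let $y\in K$, with $y=0$ if $b=0$. If $r(y)\le\rho$, then almost surely a probe $z$ of $y$ is regular and satisfies $r(z)\le\rho$.
\end{lemma}

The learner follows the chain, as in AMC+, and probes its last point.

\begin{theorem}\label{thm:det}
Let $f$ be non-decreasing with $f(s)\le s^{1+c}$, where $c>0$, and let $\rho=(\varepsilon/(2\sqrt k))^{1/c}$. Then
\[
\Mdet(\varepsilon,\delta)\le\max\{1,\tau_f(\rho)\}+1 .
\]
\end{theorem}

\begin{proof}
Follow the chain for $m=\max\{1,\tau_f(\rho)\}$ queries. By \eqref{eq:step}, $r(x_t)\le f^{(t)}(\frac12)$, and so $r(x_m)\le\rho$. If $m$ is odd, then $x_m\in K$.

If $m$ is even, move $x_1$ toward the origin by $\min\{f(\frac12),\|x_1\|\}$ before querying it. Since $\|x_1\|\le b+f(\frac12)$, the new point has norm at most $b$, so the move reaches or crosses $H$. Hence $r(x_1)\le f(\frac12)$ still holds, the sides are exchanged, and again $x_m\in K$.

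Now query a probe $z$ of $x_m$. By Lemmas~\ref{lem:err} and~\ref{lem:probe}, almost surely $\err(C_{z,z'},\ell)\le\frac32\sqrt k\,\rho^c\le\varepsilon$.
\end{proof}

AMC+ state the bound $\tau_f((\varepsilon/2^k)^{1/c})$. However, the $m$-th query of the chain is only known to lie within $f^{(m-1)}(\frac12)$ of $H$, so their argument needs one query more than they count. Theorem~\ref{thm:det} implies this corrected bound whenever the printed bound is positive. When the printed bound is zero we use two queries, and one suffices if $0\notin H$, because the origin is then regular. The correction cannot be dropped.

\begin{proposition}\label{prop:one}
Let $k=2$, $c=1$ and $f(s)=\min\{s^2,\varepsilon/4\}$, so that $\tau_f((\varepsilon/2^k)^{1/c})=1$. For every sufficiently small $\varepsilon$ there is a $\delta>0$ with $\Mdet(\varepsilon,\delta)\ge2$.
\end{proposition}

\section{Probabilistic Approximate Minimum Distance Model}\label{sec:prob}

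Throughout this section, $f$ is non-decreasing with $f(s)\le s^{1+c}/4$, where $c>0$, and
\[
\rho=(\varepsilon/k)^{1/c},\qquad \tau=\tau_f(\rho).
\]

\subsection{Expected Sample Requirement for Accuracy $\varepsilon$}

We observe the chain at its visits to the cap, $y_n=x_{2n-1}$ for $n\ge1$. The key idea is to measure the distance to the boundary at each scale $f^{(j)}(\frac12)$ and to truncate the measurement at $1$. At a given scale, even a very bad answer then costs at most $1$, and no answer has to be rejected.

\begin{lemma}\label{lem:chain}
For every $n\ge1$, we have $\Pr[r(y_n)>\rho]\le2^{2\tau-n-1}$.
\end{lemma}

\begin{proof}
Write $R_n=r(y_n)$. Since $f(s)\le s/4$ on $[0,1]$, applying \eqref{eq:step} at successive steps gives
\begin{equation}\label{eq:two}
\E R_n\le\tfrac12\cdot4^{1-2n},\qquad \E[R_{n+1}\mid R_n]\le f(R_n)/4 .
\end{equation}
Put $a_j=f^{(j)}(\frac12)$ for $0\le j<\tau$ and $a_\tau=\rho$. These numbers are positive, $a_0\ge\frac12$, and $f(a_{j-1})\le a_j$. The functions $\varphi_j(s)=\min\{1,s/a_j\}$ are concave and non-decreasing, and
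\[
\varphi_j\big(f(s)/4\big)\le\tfrac14\varphi_j(s)+\varphi_{j-1}(s)\qquad(0\le s\le1,\ 1\le j\le\tau).
\]
Indeed, if $s>a_{j-1}$ the last term is $1$, and otherwise $f(s)\le\min\{a_j,s\}$. By \eqref{eq:two} and Jensen's inequality, the numbers $q_{n,j}=\E\varphi_j(R_n)$ therefore satisfy
\[
q_{n+1,j}\le\tfrac14q_{n,j}+q_{n,j-1}.
\]
The numbers $2^{2j-n-1}$ satisfy this recurrence with equality. They bound $q_{n,j}$ for $j=0$, since $q_{n,0}\le2\E R_n\le4^{1-2n}$, and for $n=1\le j$, since $q_{1,j}\le1$. By induction they bound every $q_{n,j}$. Finally, $\Pr[R_n>\rho]\le q_{n,\tau}$.
\end{proof}

The main theorem follows by probing each $y_n$ in turn.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1]$, we have $\Nprob(\varepsilon)\le6\tau+8$.
\end{theorem}

\begin{proof}
In round $n$, the learner extends the chain to $y_n$, queries a probe $z$ of $y_n$, and adopts the hypothesis $C_{z,z'}$. A round takes at most three queries. Call it \emph{near} if $r(y_n)\le\rho$, and \emph{far} otherwise. By Lemma~\ref{lem:chain}, the expected total number of far rounds is at most
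\[
\sum_{n\ge1}\min\{1,2^{2\tau-n-1}\}\le2\tau+\tfrac12 .
\]
In a near round, condition on everything before the probe. By Lemmas~\ref{lem:err} and~\ref{lem:probe}, the expected error is at most $\frac32\sqrt k\cdot\rho^c/4\le\varepsilon/2$. By Markov's inequality, the round achieves error at most $\varepsilon$ with probability at least $\frac12$. So the expected number of near rounds up to and including the first success is at most $2$. The expected number of queries is thus at most $3(2\tau+\frac12+2)\le6\tau+8$.
\end{proof}

\subsection{Active Contrastive Sample Complexity}

Lemma~\ref{lem:chain} is already a tail bound. For a high-probability guarantee, it remains to query one probe repeatedly and take a median of the answers. This is the usual way to boost confidence \citep{NY83}.

\begin{corollary}\label{cor:hp}
For all $\varepsilon,\delta\in(0,1]$, we have $\Mprob(\varepsilon,\delta)\le4\tau+34\lceil\log_2(2/\delta)\rceil$.
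\end{corollary}

\section{Conclusion}

The same chain of contrastive examples locates the boundary of a half-space under both adversarial and random perturbations. In the random case it corrects its own errors, so the learner needs neither a verification procedure nor any knowledge of $f$ beyond the exponent $c$. Removing verification also removes the passage from $f(s)$ to $3f(2s)$. The upper bounds in both models are therefore governed by the iterates of $f$ itself.

\appendix

\section{Bounds for Specific Noise Functions}

If $f(s)\le s^{1+c}$, then $f^{(n)}(\frac12)\le2^{-(1+c)^n}$. For fixed $c$, each $\tau$ in our bounds is therefore $O(\log\log(k/\varepsilon))$ as $k/\varepsilon\to\infty$. The corresponding term in AMC+ is $O(\log\log(1/\varepsilon)+\log k)$.

If $f(s)=e^{-1/s}/4$, then $f(s)\le s^2/4$ and $1/f(s)\ge e^{1/s}$. The reciprocals of the iterates grow as a tower, so each $\tau$ is $O(\log^*(k/\varepsilon))$.

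\section{Missing Proofs from Section~\ref{sec:det}}\label{app:det}

\begin{proof}[Proof of Lemma~\ref{lem:err}]
For $y=z$ the bound exceeds $1$, so let $y\ne z$. Write $p=p(z)$, $r=r(z)$ and $e=y-p$. By regularity, $p=z+rv$ for a unit normal $v$ of $H$. Then
\[
\ip{y-z}{w-y}=r\ip v{w-p}+\ip e{w-y-rv}.
\]
Apart from a null set, $C_{z,y}$ and $\ell$ disagree at $w$ exactly when the left side and $r\ip v{w-p}$ have opposite signs. In that case $-r\ip v{w-p}$ lies between $0$ and $\ip e{w-y-rv}$. The set $\{0\}\cup(\cX-y-rv)$ has diameter at most $1+r\le\frac32$, so its image under $\ip e\cdot$ lies in an interval of length $\frac32\|e\|$. The disagreement is thus confined to a slab of width $3\|e\|/(2r)$.

It remains to recall why a slab of width $h$ has probability at most $h\sqrt k$. Its volume in $\cX$ is at most $hA$, where $A$ is the area of a central section. The sphere $\partial\cX$ has area $2k\VOL(\cX)$, and its projection along $v$ covers that section twice. Its unit normal $\nu$ satisfies $\E\ip\nu v^2=1/k$ by symmetry. By Cauchy--Schwarz,
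\[
2A=\int_{\partial\cX}|\ip\nu v|\le2\sqrt k\,\VOL(\cX).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
If $b=0$, then $z\notin H$ almost surely, projection onto $H$ does not increase norms, and $r(z)\le\|z\|\le\rho/2$.

Let $b>0$, so that $y\ne0$. Projecting $y$ onto $H$ lowers its $u$-coordinate to $b$, so the projection lies in $\cX$ and $r(y)=\ip uy-b\le\frac12$. The projection $bu$ of the origin also lies in $\cX$. By convexity, so does that of $z=(1-\eta)y$. Hence
\[
r(z)=|(1-\eta)r(y)-\eta b|\le\max\{r(y),\eta b\}\le\min\{\rho,\tfrac12\},
\]
and $r(z)=0$ for at most one value of $\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Write $\varepsilon=4\sigma^2$. For $x\in\cX$, choose a unit vector $v_1$ at angle $\pi/4$ to $-x$ (any unit vector if $x=0$), and a unit vector $v_2$ at angle $\sigma/2$ to $v_1$. Consider
\[
\ell_i=\{w:\ip{v_i}{w-x}\ge\sigma\}\quad(i=1,2),\qquad y=x+(\sigma+\sigma^2/4)v_1 .
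\]
For small $\sigma$, uniformly in $x$, the points $y$ and $x+\sigma v_i$ lie in $\cX$, and both boundary lines pass within $\frac25$ of the origin. The lines cut chords of length at least $\frac35$ and make an angle $\sigma/2$. So $\err(\ell_1,\ell_2)=\Omega(\sigma)$, which exceeds $2\varepsilon$ for small $\sigma$. For both $i$,
\[
\ip{v_i}{y-x}\ge(\sigma+\sigma^2/4)(1-\sigma^2/8)>\sigma,\qquad
\|y-(x+\sigma v_i)\|\le\tfrac34\sigma^2<f(\sigma).
\]
By continuity, $y$ is a valid answer under both targets for every query in a neighborhood of $x$.

Finitely many of these neighborhoods, say $J$, cover $\cX$. The first query of any learner falls in one particular neighborhood with probability at least $1/J$. On that neighborhood, let the oracle return the corresponding $y$ under both of its targets. No hypothesis is $\varepsilon$-close to both. Hence, for one of them, the learner fails after one query with probability at least $\delta=1/(2J)$.
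\end{proof}

\section{Missing Proof from Section~\ref{sec:prob}}\label{app:prob}

We use the inequality of \citet{Hoeffding63} in the following form. Among $m$ independent events, each of probability at most $q$, at least $(q+t)m$ occur with probability at most $e^{-2mt^2}$, for every $t>0$.

\begin{proof}[Proof of Corollary~\ref{cor:hp}]
Let $L=\lceil\log_2(2/\delta)\rceil$ and $n=2\tau+L$. Follow the chain to $y_n$, draw one probe $z$ of $y_n$, and query it $32L$ times. Let $\hat y$ be the point of $\cX$ nearest to the coordinatewise median of the answers, and output $C_{z,\hat y}$ from then on. This takes fewer than $4\tau+34L$ queries.

By Lemmas~\ref{lem:chain} and~\ref{lem:probe}, except with probability $\delta/4$, the point $z$ is regular and $r(z)\le\rho$. Fix such a $z$ and put $d=\frac83f(r(z))$. By Markov's inequality, each answer is farther than $d$ from $p(z)$ with probability at most $\frac38$. By Hoeffding's inequality, except with probability $e^{-L}\le\delta/2$, more than half of the answers are within $d$ of $p(z)$.

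In that case, each coordinate of the median is within $d$ of the corresponding coordinate of $p(z)$. Projection onto the convex set $\cX$ does not increase the distance to $p(z)\in\cX$, so $\|\hat y-p(z)\|\le d\sqrt k$. Lemma~\ref{lem:err} now gives
\[
\err(C_{z,\hat y},\ell)\le4k\,\frac{f(r(z))}{r(z)}\le k\rho^c=\varepsilon .
\]
The total failure probability is at most $3\delta/4<\delta$.
\end{proof}

\end{document}
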